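\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The sample size needed to certify $k$-monotonicity\\ of a discrete distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing tests of $k$-monotonicity of a probability mass function (p.m.f.)\ take the shape as the null hypothesis, so they can refute it but cannot establish it. We ask how many observations are needed to establish it. A certificate is a level-$\alpha$ test whose alternative is that a p.m.f.\ on $\{0,\dots,N\}$ is $j$-monotone for all $j\le k$. We determine the smallest sample size at which some certificate has a prescribed power against at least one p.m.f. For all $1\le k\le N$ it is of exact order $\Lambda_{N,k}\log(eN/k)$, where $\Lambda_{N,k}$ is given by a quadratic recursion, and it is equivalent to $2\Lambda_{N,k}\log(N/k)$ whenever $N/k\to\infty$. For fixed $k$ this is $2N^{2k+1}\log N/(2k+1)!$. Over all supports and all p.m.f.s, the largest degree that $n$ observations can certify is $\log_4 n+\frac12\log_4\log n+O(1)$. One explicit lower confidence bound for the degree, valid in finite samples, attains all these limits.
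\end{abstract}

\section{Introduction}
\subsection{Background}
Monotonicity ($k=1$), convexity ($k=2$) and their higher-order versions are common assumptions on count data. In species richness problems the estimate depends on the order assumed, which is therefore selected from the data; see \cite{chee} and \cite{gh}. \cite{bd} impose the constraints on the support only. They study the \emph{degree} $k_0$, the largest $k$ such that the p.m.f.\ is $j$-monotone for all $j\le k$, and estimate it by testing successive orders until one is rejected. They point out that a lower bound on $k_0$ is useful for choosing a model, and suggest reading their estimator as one. Its values can be very large: it equals $64$ on a dataset of $174$ observations.

This raises the question of how large a lower bound on $k_0$ a sample can justify. A lower confidence bound requires tests in which the shape is the \emph{alternative}. Such tests are known for $k=1$: \cite{rw} propose them for expected asset returns, and \cite{zk} give a multiple testing version, both for a fixed number of points. Impossibility results for confidence bounds in infinite-dimensional models go back at least to the work discussed in \cite{donoho}. The sample complexity results of \cite{adk} and \cite{cdgr} keep the shape as the null hypothesis; there, order $\sqrt N$ observations detect a fixed total variation departure from monotonicity. In the same direction, \cite{gh} find numerically that refuting order $k$ in a Poisson family takes about $k^3$ to $k^4$ observations. The closest quantitative work we know is that of \cite{do}, who study how many leading counts of a Zipf--Poisson model appear in the correct order. That concerns $k=1$, one family and one statistic. To our knowledge, the cost of establishing $k$-monotonicity has not been studied.

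\subsection{Contributions}
We optimise over both the test and the true p.m.f., so that our lower bounds hold for every procedure at every distribution.
\begin{enumerate}
\item We introduce an index $\Lambda_{N,k}$ and evaluate it. The recursion that defines it has exact binomial solutions, by an identity of Li Shanlan. Its exponential growth rate is explicit for every value of $N/k$.
\item We show that the power of a level-$\alpha$ certificate never exceeds $\alpha+\sqrt{n/\Lambda_{N,k}}+n/\Lambda_{N,k}$.
\item We find the optimal sample size up to constants for all $1\le k\le N$, and with its sharp constant whenever $N/k\to\infty$. It is attained by a lower confidence bound for $k_0$ that has no tuning parameter.
\item We find the largest degree that can be certified from $n$ observations, up to an additive constant.
\end{enumerate}

\subsection{Organisation of the paper}
Section \ref{sec:index} introduces the index. Section \ref{sec:cert} contains the main results. Section \ref{sec:low} specialises them to low orders and to two real datasets. All proofs are in Section \ref{sec:proofs}. Throughout, $c$ and $C$ are positive absolute constants that may change at each occurrence, and $\asymp$ denotes equality up to such constants. Dependence on other quantities is shown by subscripts.

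\section{Signal-to-noise ratios of $k$-monotone distributions}\label{sec:index}
Let $X_1,\dots,X_n$ be independent with a p.m.f.\ $p$ whose support is $\{0,\dots,N\}$. Write $\Delta f(j)=f(j+1)-f(j)$ and $\nabla^r=(-\Delta)^r$. Following \cite{bd}, the degree $k_0(p)$ is the largest $k\le N$ such that $\nabla^rp(j)\ge0$ for all $0\le r\le k$ and $0\le j\le N-r$.

Fix $1\le k\le N$, and put $\tau=N/k$ and $\kappa_i=\min(i,k)$. It is convenient to number the cells from the right. For a sequence $\lambda$ on $\{0,\dots,N\}$ or on $\mathbb N_0$, define
\[
a_i(l)=(-1)^{i-l}\binom{\kappa_i}{i-l},\qquad x_i=\sum_l a_i(l)\lambda(l),\qquad v_i=\sum_l a_i(l)^2\lambda(l),\qquad t_i=\frac{x_i^2}{v_i},
\]
where $a_i(l)=0$ unless $i-\kappa_i\le l\le i$, and let $b_i=\max_l|a_i(l)|$. A decoration on $\lambda$ is inherited by $x$, $v$ and $t$. We call $\lambda$ \emph{admissible} if all $x_i>0$, and we call $\sum_{l=0}^N\lambda(l)$ its \emph{mass}.

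For the expected counts $\lambda(l)=np(N-l)$ we have $x_i=n\nabla^{\kappa_i}p(N-i)$, and $k_0(p)\ge k$ if and only if all $x_i\ge0$ (Lemma \ref{lem:coord}). The number $v_i$ would be the variance of the empirical version of $x_i$ if the counts were independent Poisson variables. Thus $t_i$ is a squared signal-to-noise ratio.

\begin{definition}
Let $\lambda^*$ be the admissible sequence with $t_i^*=1$ for all $i\ge0$. The index $\Lambda=\Lambda_{N,k}$ is the mass of $\lambda^*$.
\end{definition}

By Lemma \ref{lem:coord}, $\lambda^*$ is unique and is computed by solving one quadratic equation per cell. Moreover, every admissible sequence has mass at least $\Lambda\min_{i\le N}t_i$.

\begin{example}
For $k=1$ the equations are $\lambda^*(0)=1$ and $(\lambda^*(l)-\lambda^*(l-1))^2=\lambda^*(l)+\lambda^*(l-1)$. The solution is $1,3,6,10,\dots$, so that $\Lambda_{N,1}=\binom{N+3}{3}$.
\end{example}

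For $1<q\le4$, let $m\ge0$ be the integer with $2<q^{2^m}\le4$, and set
\[
\psi(q)=2^{-m}\log\big(3(q^{2^m}-1)\big)-2\log(q-1),\qquad \Psi(\tau)=\inf_{1<q\le4}\{\tau\log q+\psi(q)\}.
\]

\begin{theorem}\label{thm:index}
For all $1\le k\le N$:
\begin{enumerate}
\item $\displaystyle\binom{N+k+1}{2k+1}\le\Lambda_{N,k}\le\binom{N+2k+1}{2k+1}$.
\item $\displaystyle\Lambda_{k,k}\asymp\binom{2k}{k}$.
\item $|\log\Lambda_{N,k}-k\Psi(N/k)|\le C\log(N+1)$.
\end{enumerate}
\end{theorem}

\section{Certificates for $k$-monotonicity}\label{sec:cert}
\subsection{A finite-sample bound on the power}
\begin{definition}
A level-$\alpha$ certificate of degree $k$ is a possibly randomised test $\varphi(X_1,\dots,X_n)$ such that $\E_q\varphi\le\alpha$ whenever $k_0(q)<k$. For $\alpha,\beta>0$ with $\alpha+\beta<1$, let $n^*_{N,k}$ be the smallest $n$ for which some such certificate satisfies $\E_p\varphi\ge1-\beta$ for at least one $p$.
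\end{definition}

We take $N$ as known, which only strengthens the lower bounds. Without any restriction on the support no certificate has power above $\alpha$, because appending two cells of masses $\epsilon$ and $2\epsilon$ destroys monotonicity.

\begin{theorem}\label{thm:power}
For every $n$, every level-$\alpha$ certificate $\varphi$ of degree $k$ and every $p$,
\[
\E_p\varphi\le\alpha+\sqrt{n/\Lambda_{N,k}}+n/\Lambda_{N,k}.
\]
\end{theorem}

\subsection{Test statistic and calibration}
Let $n\ge2$, let $\widehat\lambda(l)$ be the number of observations equal to $N-l$, and put $\ell=\log(2/\alpha)$. Consider the event
\begin{equation}\label{eq:test}
\mathcal E_k=\Big\{\widehat x_i>2\sqrt{\ell\,\widehat v_i}+10\,\ell\, b_i\ \text{ for all }1\le i\le N\Big\}.
\end{equation}
This is an intersection--union test \citep{berger}, so it needs no correction for multiplicity. Let $\underline k_n$ be the largest $k\le N$ for which $\mathcal E_k$ occurs, and $0$ if there is none.

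\begin{proposition}\label{prop:valid}
We have $\mathcal E_k=\{\underline k_n\ge k\}$, and $P_p(\underline k_n\le k_0(p))\ge1-\alpha$ for every $p$.
\end{proposition}

\subsection{The optimal sample size}
\begin{theorem}\label{thm:main}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.
\begin{enumerate}
\item For all $1\le k\le N$,
\[
c_{\alpha,\beta}\,\Lambda_{N,k}\log(eN/k)\le n^*_{N,k}\le C_{\alpha,\beta}\,\Lambda_{N,k}\log(eN/k).
\]
\item As $N/k\to\infty$, uniformly in $k$,
\[
n^*_{N,k}=(2+o(1))\,\Lambda_{N,k}\log(N/k).
\]
\end{enumerate}
The certificate $\mathbf 1\{\underline k_n\ge k\}$ attains the upper bounds in both statements.
\end{theorem}

\begin{remark}
There are $N$ inequalities in \eqref{eq:test}, but the logarithm counts only $N/k$. Each of two effects saves a factor $\sqrt k$. The statistics $\widehat x_i$ are nearly collinear over stretches of length $\sqrt k$. Also, the mass of $\lambda$ is mostly determined by the ratios $t_i$ in a few windows of length $N/\sqrt k$, so that the other ratios can be raised at little cost.
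\end{remark}

\begin{corollary}\label{cor:degree}
The minimum of $n^*_{N,k}$ over $N\ge k$ lies between $c_{\alpha,\beta}\binom{2k}{k}$ and $C_{\alpha,\beta}\binom{2k}{k}$. Hence the largest $k$ such that $n^*_{N,k}\le n$ for some $N$ is
\[
\log_4n+\tfrac12\log_4\log n+O_{\alpha,\beta}(1),\qquad n\to\infty .
\]
\end{corollary}

\subsection{Comparison with \cite{bd}}
Let $\widehat k$ be any estimator of the degree. Applying Theorem \ref{thm:power} to $\mathbf 1\{\widehat k\ge k\}$, with $\alpha$ equal to its actual size, gives for every $p$
\[
\sup_{q:\,k_0(q)<k}P_q(\widehat k\ge k)\ \ge\ P_p(\widehat k\ge k)-\sqrt{n/\Lambda_{N,k}}-n/\Lambda_{N,k}.
\]
So if $n\ll\Lambda_{N,k}$ and an estimator often reports degree $k$ or more under some p.m.f., it does so about as often under a p.m.f.\ for which the report is false. \cite{bd} show that their estimator exceeds $k_0(p)$ with vanishing probability when $p$ is fixed and $n\to\infty$. The display is consistent with this, and shows how large $n$ must be before such a guarantee can hold uniformly.

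\section{Monotonicity and convexity}\label{sec:low}
\subsection{Low orders}
\begin{corollary}\label{cor:low}
If $k^2/N\to0$, then
\[
n^*_{N,k}\sim\frac{2N^{2k+1}\log(N/k)}{(2k+1)!}.
\]
In particular, $n^*_{N,1}\sim\frac13N^3\log N$ and $n^*_{N,2}\sim\frac1{60}N^5\log N$. Moreover, fix $k$ and $\epsilon>0$, and let $n\ge(1+\epsilon)n^*_{N,k}$. Then $P_p(\underline k_n\ge k)\to1$ as $N\to\infty$ for $p(j)\propto\binom{N-j+2k}{2k}$.
\end{corollary}

Thus an asymptotically most favourable p.m.f.\ for order $k$ is the one-knot spline of order $2k+1$, in the mixture representation of \cite{ll}.

\subsection{Applications to real data}
We take $\alpha=0.05$ and two datasets analysed in \cite{bd}, with the observed range as the support. The following bounds come from Theorems \ref{thm:index} and \ref{thm:power}, and hold whatever the true p.m.f.\ is.

The Microbial dataset has $n=174$ and $N=64$, and its reported degree is $64$. Since $\Lambda_{64,1}=47\,905$, every certificate of plain monotonicity has power below $0.114$. Since $\Lambda_{64,2}\ge\binom{67}{5}$, every certificate of degree $2$ has power below $0.055$.

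The Shakespeare dataset has $n=30\,792$ and $N=99$, and its reported degree is $81$ or $90$, depending on the test. Since $\Lambda_{99,2}\ge\binom{102}{5}=83\,291\,670$, every certificate of degree $2$ has power below $0.07$.

High-order models may well fit these data, but samples of these sizes cannot establish them.

\section{Proofs}\label{sec:proofs}
\subsection*{Lemmas}
We use two classical facts. Convolution preserves log-concavity of sequences (\citealp{hoggar}; convergent infinite convolutions follow by truncation). The identity of Li Shanlan (see \citealp{takacs}) states that, for integers $j,k\ge0$,
\begin{equation}\label{eq:li}
\sum_{u=0}^k\binom ku^2\binom{j+2k-u}{2k}=\binom{j+k}{k}^2 .
\end{equation}

\begin{lemma}\label{lem:coord}
\begin{enumerate}
\item If all $x_i\ge0$, then replacing $k$ by $k-1$ does not decrease any $x_i$ and does not increase any $v_i$ or $b_i$. For $\lambda=np(N-\cdot)$, we have $k_0(p)\ge k$ if and only if all $x_i\ge0$.
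\item $\lambda(l)=\sum_{r=0}^lB_{lr}x_r$, where $B_{lr}=\binom{l-r+r'}{r'}$ and $r'=\min(r,k-1)$.
\item Each positive sequence $(t_i)$ belongs to exactly one admissible $\lambda$.
\item Let $\lambda'$ be admissible. If for each $i$ either $x_i\le x_i'$ or $x_i^2\le t_i'v_i$, then $x\le x'$ and $\lambda\le\lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Show the order as a superscript. Then $x_i^{(k-1)}=x_i^{(k)}$ for $i\le k-1$, and $x_i^{(k-1)}=\sum_{r=k-1}^ix_r^{(k)}$ for $i\ge k-1$. Together with $\binom{k-1}u\le\binom ku$ this gives 1. It gives 2 by induction on $k$, starting from $x^{(0)}=\lambda$. By 2, $v_i=x_i+w_i$, where $w_i$ is a linear combination of $x_0,\dots,x_{i-1}$ with non-negative coefficients. The equation $x^2=t_i(x+w_i)$ has exactly one positive root when $w_i\ge0$, which gives 3. For 4, argue by induction on $i$. If $w_i\le w_i'$ and $x_i^2\le t_i'v_i$, then $x_i^2\le t_i'(x_i+w_i')$, so $x_i$ is at most the positive root $x_i'$.
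\end{proof}

The sequence $\lambda^*$ need not be log-concave, so we work with a nearby sequence that is. Let
\[
\omega_i=9^{-i}\sum_{u=0}^i\binom iu^24^u=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{5+4\cos s}{9}\Big)^ids .
\]
The integral shows that $\omega_i$ is decreasing and that $\omega_i\asymp(i+1)^{-1/2}$. Let $\lambda^\circ$ be the admissible sequence on $\mathbb N_0$ with $t_i^\circ=\omega_k/\omega_{\kappa_i}$, and let $\Lambda^\circ$ be its mass. Then $t_i^\circ\le1$, with equality for $i\ge k$. Direct substitution gives
\begin{equation}\label{eq:geom}
\lambda^\circ(i)=\omega_k4^i,\qquad x_i^\circ=\omega_k3^i\qquad(0\le i\le k).
\end{equation}

\begin{lemma}\label{lem:sand}
For $l\ge0$ and $i\ge k$,
\[
\binom{l+k}{2k}\le\lambda^\circ(l)\le\lambda^*(l)\le\binom{l+2k}{2k},\qquad\binom ik\le x_i^\circ\le x_i^*\le\binom{i+k}{k},\qquad\lambda^*(l)\ge\binom{l+2}{2}.
\]
\end{lemma}

\begin{proof}
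Each comparison uses Lemma \ref{lem:coord}(4). The middle inequalities follow from $t^\circ\le1$. The sequence $\binom{l+k}{2k}$ has $x_i=0$ for $i<k$; for $i\ge k$ it has $x_i=\binom ik$ and, by \eqref{eq:li}, $t_i=1$. This gives the lower bounds.

The sequence $\binom{l+2k}{2k}$ has $x_i=\binom{2k}{i}$ for $i<k$; for $i\ge k$ it has $x_i=\binom{i+k}k$ and $t_i=1$. For the upper bounds it thus suffices that $x_i^*\le\binom{2k}i$ for $i<k$. Now $x_0^*=1$, and for $1\le i<k$ the value $x_i^*$ is the same for the orders $i$ and $k$. By induction on the order, $x_i^*\le\binom{2i}i\le\binom{2k}i$.

Finally, by Lemma \ref{lem:coord}(1), $\lambda^*$ is admissible for the order $1$ with ratios at least $1$. The ratios of $\binom{l+2}2$ for that order equal $1$.
\end{proof}

Extend $\lambda^\circ$ to $\mathbb Z$ by $\lambda^\circ(l)=\omega_k4^l$ for $l<0$. For $i\in\mathbb Z$, define $\widetilde x_i$ and $\widetilde v_i$ like $x_i^\circ$ and $v_i^\circ$, with $k$ in place of $\kappa_i$. They agree with $x_i^\circ$ and $v_i^\circ$ for $i\ge k$, and are geometric with ratio $4$ for $i\le k$. With $K_1(u)=\binom{u+k-1}{k-1}$ and $K_2(u)=\binom ku^2$ for $u\ge0$, we have
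\begin{equation}\label{eq:conv}
\lambda^\circ=K_1*\widetilde x,\qquad\widetilde v=K_2*\lambda^\circ,\qquad\widetilde x_i^{\,2}=\widetilde v_i\quad(i\ge k).
\end{equation}

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item The sequences $\widetilde x$, $\lambda^\circ$ and $x^\circ$ are non-decreasing and log-concave, and $x_i^\circ\le2^{i-k}x_k^\circ$ for $i\ge k$.
\item For $i\ge k$, both $\Delta\log\lambda^\circ(i)$ and $\Delta\log x_i^\circ$ lie in $[ck/i,Ck/i]$.
\item For $i\ge Ck$, $\ x_{i-1}^\circ x_{i+1}^\circ\ge e^{-Ck/i^2}(x_i^\circ)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $K=K_1*K_2$, $z_i^{(0)}=4^{i-k}x_k^\circ$ and $z^{(m+1)}=\min\{z^{(0)},(K*z^{(m)})^{1/2}\}$. Each $z^{(m)}$ is non-decreasing and log-concave, and $z^{(m+1)}\le z^{(m)}$. We have $(K*z^{(0)})_i^{1/2}=2^{i-k}x_k^\circ$, and $(K*z)_i$ involves only the $z_r$ with $r\le i$. Hence the minimum equals its first argument for $i\le k$ and its second for $i\ge k$. The limit $z$ therefore equals $\widetilde x$ for $i\le k$, is positive, and solves $z_i^2=(K*z)_i$ for $i\ge k$. These equations determine $z_{k+1},z_{k+2},\dots$ in turn, so $z=\widetilde x$. The claims now follow from \eqref{eq:geom} and \eqref{eq:conv}.

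2. By Lemma \ref{lem:sand}, for $i\ge k$,
\[
(i/2k)^{2k}\le\lambda^\circ(i)\le(3ei/2k)^{2k},\qquad(i/k)^k\le x_i^\circ\le(2ei/k)^k .
\]
By concavity, the slope of either logarithm at $i$ is at least that of its chord over $[i,12i]$. For $i\ge2k$ it is at most that of the chord over $[\lfloor i/2\rfloor,i]$, and for $i<2k$ it is at most $\log4$.

3. Since $K_2*\widetilde x$ is non-decreasing, $\widetilde v_i=\sum_{u\ge0}\binom{u+k}kw_{i-u}$ with $w\ge0$. Taking a backward difference multiplies the $u$-th term by $k/(u+k)$. Taking two multiplies it by at least $(1-1/k)k^2/(u+k)^2$. By the Cauchy--Schwarz inequality,
$\widetilde v_i(\widetilde v_i-2\widetilde v_{i-1}+\widetilde v_{i-2})\ge(1-1/k)(\widetilde v_i-\widetilde v_{i-1})^2$, that is,
\[
\frac{\widetilde v_i\widetilde v_{i-2}}{\widetilde v_{i-1}^{\,2}}\ge1-\frac1k\Big(\frac{\widetilde v_i}{\widetilde v_{i-1}}-1\Big)^2 .
\]
Now apply 2, with $\widetilde v_i=(x_i^\circ)^2$.
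\end{proof}

For a positive sequence $g$ on an interval of integers, write $\Lip(g)=\max|\Delta\log g|$. We shall often use that
\begin{equation}\label{eq:binom}
\binom d{u-1}\binom d{u+1}\le\frac u{u+1}\binom du^2\le e^{-1/d}\binom du^2\qquad(0<u<d).
\end{equation}

\begin{lemma}\label{lem:var}
Let $U$ have a p.m.f.\ proportional to $fg$ on a finite interval of integers, where $\Delta^2\log f\le-\sigma^{-2}$, $\Lip(g)\le4/\sigma$ and $\sigma\ge1$. If $m$ is a mode of $f$, then $\E(U-m)^2\le C\sigma^2$.
\end{lemma}

\begin{proof}
At distance $d\ge5\sigma$ from $m$, one more step away from $m$ multiplies $fg$ by at most $\exp(-d/\sigma^2+4/\sigma)\le e^{-1/\sigma}$. So the excess of $|U-m|$ over $\lceil5\sigma\rceil$ is stochastically smaller than a geometric variable with ratio $e^{-1/\sigma}$.
\end{proof}

Define two Markov kernels and a p.m.f.\ on $\{0,\dots,N\}$ by
\[
Q(i,l)=\frac{a_i(l)^2\lambda^\circ(l)}{v_i^\circ},\qquad R(l,r)=\frac{B_{lr}x_r^\circ}{\lambda^\circ(l)}\mathbf 1_{\{r\le l\}},\qquad\nu(l)=\frac{\lambda^\circ(l)}{\Lambda^\circ}.
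\]

\begin{lemma}\label{lem:kernel}
Let $\Gamma\in\{Q,R\}$ and $U_i\sim\Gamma(i,\cdot)$.
\begin{enumerate}
\item There is a coupling with $U_i\le U_{i+1}\le U_i+1$.
\item For $i\ge1$, the law of $U_i$ is unimodal, with a mode $m_i$ such that $m_i+1\ge ci$ and $\E(U_i-m_i)^2\le Ci^2/\kappa_i$. The same holds for $\nu$, with $i=N$.
\item For $l\ge Ck$, $\ \max_rR(l,r)\le C\sqrt k/l$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each endpoint of the support moves by $0$ or $1$ when $i$ increases by $1$. We check that, on the support of $U_i$, the ratio $\Gamma(i+1,u)/\Gamma(i,u)$ is non-decreasing in $u$ and $\Gamma(i+1,u+1)/\Gamma(i,u)$ is non-increasing. Then $U_i$, $U_{i+1}$ and $U_i+1$ are ordered in likelihood ratio, and the quantile coupling works.

For $Q$ and $i<k$, we have $|a_{i+1}(u)/a_i(u)|=(i+1)/(i+1-u)$ and $|a_{i+1}(u+1)/a_i(u)|=(i+1)/(u+1)$. For $i\ge k$ these ratios are $(k-i+u)/(i+1-u)$ and $1$. For $R$, we have $B_{i+1,u}/B_{iu}=1+u'/(i-u+1)$, while $B_{i+1,u+1}/B_{iu}$ is $(i+1)/(u+1)$ for $u\le k-2$ and $1$ otherwise. The remaining factors $\lambda^\circ(u+1)/\lambda^\circ(u)$ and $x^\circ_{u+1}/x^\circ_u$ are non-increasing by Lemma \ref{lem:reg}.

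2. The row $Q(i,\cdot)$ is log-concave, and non-decreasing up to $i-\lfloor\kappa_i/2\rfloor\ge i/2$. By \eqref{eq:binom}, Lemma \ref{lem:var} applies with $\sigma^2=\kappa_i\le i^2/\kappa_i$. For $\nu$, Lemma \ref{lem:reg} gives $\nu(l-1)\le e^{-ck/N}\nu(l)$, which suffices. For $R$, note that for $r<l$
\[
\rho_r:=\frac{B_{l,r+1}}{B_{lr}}=\frac{l-r}{r+1}\quad(r\le k-2),\qquad\rho_r=\frac{l-r}{l-r+k-1}\quad(r\ge k-1).
\]
If $r\le l/2$ and $r<k$, then $R(l,r+1)/R(l,r)=3\rho_r\ge3/2$. If $k\le r\le l/2$, the logarithm of this ratio is at least $ck/r-2k/l$. Hence $m_l+1\ge cl$. Next, $\rho_r/\rho_{r-1}\le1-1/\kappa_l$ for $1\le r\le k-1$, and
\begin{equation}\label{eq:curv}
\frac{\rho_r}{\rho_{r-1}}=1-\frac{k-1}{(l-r+1)(l-r+k-1)}\le1-\frac{k-1}{l^2}\qquad(k\le r<l).
\end{equation}
So $R(l,\cdot)$ is log-concave, and for $k\ge2$ Lemma \ref{lem:var} applies with $\sigma^2=2l^2/\kappa_l$. For $k=1$ the moment bound is trivial.

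3. For $k=1$, $R(l,r)\le x_l^\circ/\lambda^\circ(l)=1-\lambda^\circ(l-1)/\lambda^\circ(l)\le C/l$. Let $k\ge2$, $\epsilon\le1/2$, $l\ge k/\epsilon$ and $(1-\epsilon)l\le r<l$. By Lemma \ref{lem:reg}(2),
\[
\log\frac{R(l,r+1)}{R(l,r)}\le\frac{Ck}l-\log\Big(1+\frac k{2\epsilon l}\Big)\le\frac{Ck}l-\frac k{4\epsilon l},
\]
which is negative for a small absolute $\epsilon$. Thus $m_l\in[cl,(1-c)l]$ for $l\ge Ck$. On $[cl/2,(1-c/2)l]$ the second differences of $\log R(l,\cdot)$ are at least $-Ck/l^2$, by \eqref{eq:curv} and Lemma \ref{lem:reg}(3). Hence $R(l,r)\ge cR(l,m_l)$ for $|r-m_l|\le cl/\sqrt k$. Summing over these $r$ gives the claim.
\end{proof}

Let $\pi_m=\nu R(QR)^m$ for $m\ge0$, and write $\pi_mf$ for the mean of $f$ under $\pi_m$. Put $\zeta(i)=k/(i+\sqrt k)$. Then
\begin{equation}\label{eq:zeta}
\sqrt{k/\max(\kappa_i,1)}\le1+2\zeta(i),\qquad1/t_i^\circ\le1+C\zeta(i).
\end{equation}
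Indeed, both left sides equal $1$ for $i\ge k$, and $i+\sqrt k\le2\sqrt{k\max(i,1)}$ for $i<k$.

\begin{lemma}\label{lem:mass}
\begin{enumerate}
\item Let $\lambda$ be admissible on $\{0,\dots,N\}$ with $t_i=\theta_it_i^\circ$. Then its mass is at most $\Lambda^\circ\prod_{m\ge0}(\pi_m\theta)^{2^{-m-1}}$, and $\Lip(\lambda/\lambda^\circ)\le\Lip(\theta)$.
\item We have $\pi_m\zeta\le C^{m+1}\tau^{-1/3}$. There is a function $F\ge1+\zeta$ such that
\[
\Lip(F)\le1/\sqrt k,\qquad\pi_mF^2\le C^{m+1},\qquad\sum_{i=0}^NF(i)^{-3}\le CN/\sqrt k .
\]
\item $\Lambda^\circ\le\Lambda\le C\Lambda^\circ$, and $\Lambda/\Lambda^\circ\to1$ uniformly as $\tau\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $y=x/x^\circ$ and $g=\lambda/\lambda^\circ$. By Lemma \ref{lem:coord}(2) and the definition of $t_i$,
\begin{equation}\label{eq:fixed}
g=Ry,\qquad y^2=\theta\cdot Qg,\qquad\text{mass of }\lambda=\Lambda^\circ\,\nu g=\Lambda^\circ\,\pi_0y .
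\end{equation}
The Cauchy--Schwarz inequality gives $\pi_my\le(\pi_m\theta)^{1/2}(\pi_{m+1}y)^{1/2}$. Since $y$ is bounded, iterating proves the first claim. By Lemma \ref{lem:kernel}(1), neither $Q$ nor $R$ increases $\Lip$. So $2\Lip(y)\le\Lip(\theta)+\Lip(y)$ and $\Lip(g)\le\Lip(y)$.

2. Let $i\ge1$ and let $U_i$ be as in Lemma \ref{lem:kernel}. Its p.m.f.\ is non-decreasing on $\{0,\dots,m_i\}$, so it is stochastically larger than a uniform variable on that set. Hence
\[
\E\zeta(U_i)^{1/2}\le C\zeta(m_i)^{1/2}\le C\zeta(i)^{1/2}.
\]
By Chebyshev's inequality, $P(U_i<m_i/2)\le P(|U_i-m_i|\ge(m_i+1)/2)\le C/\kappa_i$. Since $\zeta^2\le k$, \eqref{eq:zeta} gives
\[
\E\zeta(U_i)^2\le4\zeta(m_i)^2+Ck/\kappa_i\le C(1+\zeta(i)^2).
\]
The final bounds in both displays are trivial for $i=0$, and they hold for $\nu$ with $i=N$. As $\zeta(N)\le1/\tau$, we get $\pi_m\zeta^{1/2}\le C^{m+1}\tau^{-1/2}$ and $\pi_m\zeta^2\le C^{m+1}$. H\"older's inequality $\pi_m\zeta\le(\pi_m\zeta^{1/2})^{2/3}(\pi_m\zeta^2)^{1/3}$ gives the first claim.

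Let $s=N/\sqrt k\ge\sqrt k$, and let $\mu_m$ be the mean of $\pi_m$. By Lemma \ref{lem:kernel}, the map $i\mapsto\E U_i$ is $1$-Lipschitz and $U_i$ has variance at most $Cs^2$. Applying $Q$ or $R$ to a law therefore adds at most $Cs^2$ to its variance, and $\pi_m$ has variance at most $C(m+1)s^2$. Define
\[
D(i)=\min_{m\ge0}\{1+m+|i-\mu_m|/s\},\qquad F=D+\zeta .
\]
Then $\pi_mD^2\le C(m+1)^2$ and $\sum_iD(i)^{-3}\le Cs\sum_m(1+m)^{-2}$. Both $\Lip(D)$ and $\Lip(\zeta)$ are at most $1/\sqrt k$, and sums preserve this bound.

3. Lemma \ref{lem:sand} gives $\Lambda^\circ\le\Lambda$. Apply 1 with $\theta=1/t^\circ\le1+C\zeta$, and then 2. It remains to note that, by dominated convergence,
\begin{equation}\label{eq:prod}
\prod_{m\ge0}(1+C^{m+1}\epsilon)^{2^{-m-1}}\ \text{ is finite, increases with $\epsilon>0$, and tends to $1$ as $\epsilon\to0$.}
\end{equation}
\end{proof}

Call a p.m.f.\ $q$ a \emph{boundary} p.m.f.\ if the sequence $q(N-\cdot)$ has $x_i=0$ for some $i\ge1$. Lowering $q(N-i)$ slightly and renormalising makes $x_i$ negative. By continuity, every level-$\alpha$ certificate has $\E_q\varphi\le\alpha$ at a boundary p.m.f.

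\begin{lemma}\label{lem:two}
Let $\varphi$ be a level-$\alpha$ certificate of degree $k$, and let $0<\delta\le1/2$. Put $p'=(1-\delta)p+\delta\mathbf 1_{\{N\}}$ and $\lambda=np'(N-\cdot)$. Then $|\E_p\varphi-\E_{p'}\varphi|\le n\delta$. If $\E_{p'}\varphi>\alpha+\sqrt{n\delta}$, then $\lambda$ is admissible and $t_i>n\delta$ for all $0\le i\le N$.
\end{lemma}

\begin{proof}
The total variation distance between $p$ and $p'$ is at most $\delta$, which gives the first claim. If $\E_{p'}\varphi>\alpha$, then $k_0(p')\ge k$. So all $x_i\ge0$, and $\lambda(l)\ge\lambda(0)=t_0>n\delta$ for all $l$.

Suppose that $t_i\le n\delta$ for some $i\ge1$, and put $f=x_ia_i/v_i$. Then $\sum_l\lambda f=\sum_l\lambda f^2=t_i$. In particular $f(l)^2\le t_i/\lambda(l)<1$. Hence $q(N-\cdot)\propto\lambda(1-f)$ defines a boundary p.m.f. Its $\chi^2$-divergence from $p'$ is $(t_i/n)/(1-t_i/n)\le2\delta$, and this bounds its Kullback--Leibler divergence. Pinsker's inequality gives $\E_{p'}\varphi\le\alpha+\sqrt{n\delta}$, a contradiction.
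\end{proof}

\subsection*{Proof of Theorem \ref{thm:index}}
\begin{proof}
Point 1 follows by summing the bounds of Lemma \ref{lem:sand}. For point 2, Lemma \ref{lem:mass}(3) and \eqref{eq:geom} give $\Lambda_{k,k}\asymp\omega_k4^k\asymp\binom{2k}k$.

For point 3, write $[f]_q=\sup_{l\in\mathbb Z}f(l)q^{-l}$. For non-negative $K$ and $f$,
\[
[K]_q[f]_q\le[K*f]_q\le[f]_q\sum_uK(u)q^{-u}.
\]
For $K_1$ the sum is $(q/(q-1))^k$. Its normalised terms form a negative binomial law with mean $k/(q-1)$. By Markov's inequality, the largest of them is at least $(q-1)/(10k)$ when $1<q\le4$. For $K_2$ at $q^2$, the sum is at most $(1+1/q)^{2k}$ and the largest term is at least $(1+1/q)^{2k}/(k+1)^2$.

Put $\mathcal A(q)=\log[\lambda^\circ]_q$ and $\epsilon(q)=\log\{10k(k+1)/(q-1)\}$. For $2<q\le4$, Lemma \ref{lem:reg}(1) gives $[\widetilde x]_q=\omega_k(3/q)^k$. For $1<q\le2$ we have $[\widetilde x]_q^2=[\widetilde v]_{q^2}$, because both suprema may be restricted to $l\ge k$. By \eqref{eq:conv}, up to an error in $[-\epsilon(q),0]$,
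\[
\mathcal A(q)=\log\omega_k+k\log\frac3{q-1}\quad(2<q\le4),\qquad\mathcal A(q)=\frac{\mathcal A(q^2)}2+k\log\frac{q+1}{q-1}\quad(1<q\le2).
\]
The function $k\psi$ satisfies these relations exactly, without the term $\log\omega_k$. Since $\epsilon(q^2)\le\epsilon(q)$, induction gives
\[
k\psi(q)+\log\omega_k-2\epsilon(q)\le\mathcal A(q)\le k\psi(q).
\]
Now $\log\lambda^\circ(N)\le N\log q+\mathcal A(q)$ for all $q$. By log-concavity, equality holds at $q=\lambda^\circ(N+1)/\lambda^\circ(N)\in[1+ck/N,4]$. So $|\log\lambda^\circ(N)-k\Psi(\tau)|\le C\log(N+1)$. Finally, $\lambda^\circ(N)\le\Lambda\le C(N+1)\lambda^\circ(N)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:power}}
\begin{proof}
Lemma \ref{lem:sand} gives $\Lambda\ge4$. Apply Lemma \ref{lem:two} with $\delta=1/\Lambda$. If $\E_{p'}\varphi>\alpha+\sqrt{n\delta}$, then by Lemma \ref{lem:coord}(4) the mass of $\lambda$ is at least $\Lambda\min_it_i>n$. But this mass equals $n$. Hence $\E_p\varphi\le\alpha+\sqrt{n\delta}+n\delta$.
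\end{proof}

\subsection*{Proof of Proposition \ref{prop:valid}}
\begin{proof}
Lemma \ref{lem:coord}(1), applied to $\widehat\lambda$, gives $\mathcal E_k\subseteq\mathcal E_{k-1}$ for $k\ge2$. This proves the first claim. It remains to show that $P_p(\mathcal E_k)\le\alpha$ when $k_0(p)<k$. In that case $x_i<0$ for some $i\ge1$, where $\lambda=np(N-\cdot)$.

We use Theorem 4 of \cite{mp}. For $n\ge2$ i.i.d.\ variables $Y_j\in[0,1]$ with sample mean $\bar Y$ and unbiased sample variance $V$, it states that, with probability at least $1-\alpha$,
\[
\E Y_1-\bar Y\le\sqrt{2V\ell/n}+7\ell/(3(n-1)).
\]
Take $Y_j=(b_i-a_i(N-X_j))/(2b_i)$. Then $4b_i^2V\le\widehat v_i/(n-1)\le2\widehat v_i/n$, so the inequality implies $\widehat x_i-x_i\le2\sqrt{\ell\widehat v_i}+10\ell b_i$. This excludes $\mathcal E_k$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of the upper bounds]
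Fix $0<\eta\le1/10$ and put $T=2\log(e\tau)/(1-5\eta)$. We shall choose first $H$ and then $A$ large, depending only on $\alpha$, $\beta$ and $\eta$.

\medskip\noindent\emph{Step 1: the p.m.f.}
Let $\theta=T(1+A\zeta)+AF^2$, and take the admissible sequence with ratios $\theta_it_i^\circ$. Since $T\tau^{-1/3}\le C$, Lemma \ref{lem:mass}(2) gives $\pi_m\theta\le T+AC^{m+1}$. By Lemma \ref{lem:mass}(1) and \eqref{eq:prod}, the mass is at most $C_AT\Lambda$, and at most $(1+o(1))T\Lambda$ as $\tau\to\infty$.

Let $n$ be any integer not smaller than this mass. Multiply the sequence by a constant to obtain $\lambda=np(N-\cdot)$ with $p$ a p.m.f.; this can only increase the ratios. We show that $P_p(\mathcal E_k)\ge1-\beta$. Since $\eta$ is arbitrary, both upper bounds then follow from Proposition \ref{prop:valid}.

By \eqref{eq:zeta}, $t_i\ge\theta_i/(1+C\zeta(i))$. Recall that $F\ge1+\zeta$, $\zeta(0)\ge1$ and $\lambda(0)=t_0$. For large $A$ we thus have
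\begin{equation}\label{eq:design}
t_i\ge T+cAF(i),\qquad\lambda(l)\ge\lambda(0)\ge cAT,\qquad\Lip(\lambda/\lambda^\circ)\le\Lip(\theta)\le2/\sqrt k .
\end{equation}

\medskip\noindent\emph{Step 2: reduction to a maximal inequality.}
Write $\|f\|^2=\sum_lf(l)^2\lambda(l)$ and $Z(f)=\sum_lf(l)(\widehat\lambda(l)-\lambda(l))$. Let $f_i=(-1)^ia_i/\sqrt{v_i}$, so that $\|f_i\|=1$. By Lemmas \ref{lem:coord}(4) and \ref{lem:sand}, $\lambda(l)\ge cA\binom{l+2}2$. By Chebyshev's inequality, $\widehat\lambda\le2\lambda$ everywhere, except with probability at most $\sum_l1/\lambda(l)\le C/A\le\beta/2$.

On that event $\widehat v_i\le2v_i$. Also $b_i^2\le v_i$, since $\lambda\ge1$. The threshold in \eqref{eq:test} is then at most $C_\alpha\sqrt{v_i}$. So it suffices to show that, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:goal}
|Z(f_i)|<\sqrt{t_i}-C_\alpha\qquad(1\le i\le N).
\end{equation}
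If $\|f\|=1$, then $\sqrt T|f|\le\sqrt{T/\lambda(0)}\le(cA)^{-1/2}$. Under multinomial sampling and for large $A$, this gives
\begin{equation}\label{eq:mgf}
\log\E e^{\pm\sqrt TZ(f)}\le\sum_l\lambda(l)\big(e^{\pm\sqrt Tf(l)}-1\mp\sqrt Tf(l)\big)\le(1+\eta)T/2 .
\end{equation}

\medskip\noindent\emph{Step 3: neighbouring statistics are close.}
We claim that
\begin{equation}\label{eq:modulus}
\|f_i-f_{i-1}\|\le C/\sqrt{\kappa_i}\qquad(2\le i\le N).
\end{equation}
Since $f_i(l)=(-1)^l|a_i(l)|/\sqrt{v_i}$, signs can be ignored. Put $d=\min(i,k+1)$, $w(l)=\binom d{i-l}$ and $Y(l)=(i-l)/d$. Then $|a_{i-1}|=Yw$. Moreover, $|a_i|=w$ if $i\le k$, and $|a_i|=(1-Y)w$ if $i>k$.

Let $\bar Y$ be the mean of $Y$ under the law proportional to $w^2\lambda$. By \eqref{eq:binom} and \eqref{eq:design}, Lemma \ref{lem:var} applies to this law with $f=w^2\lambda^\circ$, $g=\lambda/\lambda^\circ$ and $\sigma^2=d$. It gives $\|(Y-\bar Y)w\|\le C\|w\|/\sqrt d$. So both $|a_{i-1}|$ and $|a_i|$ are within $C\|w\|/\sqrt d$ of positive multiples of $w$.

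Their norms are at least $c\|w\|$. Indeed, $w(l)=|a_{i-1}(l)|+|a_{i-1}(l-1)|$ and $\lambda(l+1)\le4e^2\lambda(l)$ give $\|w\|^2\le Cv_{i-1}$. For $i>k$ we have $v_i\ge v_{i-1}$, because $\lambda$ is increasing. Now \eqref{eq:modulus} follows from the inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$.

\medskip\noindent\emph{Step 4: union bound over blocks.}
Cut $\{1,\dots,N\}$ into consecutive blocks. The block that starts at $j$ has $1+\lfloor c\eta\sqrt{\kappa_j}\rfloor$ points, except that the last block may be shorter. For $c$ small, the increments \eqref{eq:modulus} within a block add up to at most $\eta$, and $F$ varies by a factor at most $e$ on a block.

Let $M_j$ be the maximum of $|Z(f_i)|$ over the block that starts at $j$. By telescoping, $M_j/(1+\eta)$ is at most a fixed convex combination of variables $|Z(f)|$ with $\|f\|=1$. Jensen's inequality and \eqref{eq:mgf} give
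\[
P(M_j\ge z)\le2\exp\big\{(1+\eta)T/2-\sqrt Tz/(1+\eta)\big\}.
\]
Take $z_j=(1-\eta)\sqrt T+4\log F(j)+H$. Since $\sqrt T\ge1+\eta$ and $(1-\eta)/(1+\eta)\ge1-2\eta$,
\[
P(M_j\ge z_j)\le2e^{-(1-5\eta)T/2-H}F(j)^{-4}\le e^{-H}\tau^{-1}F(j)^{-4}.
\]
By \eqref{eq:zeta}, $1/F(j)\le2\sqrt{\kappa_j/k}$. For each block but the last, $F(j)^{-4}$ is therefore at most $C/(\eta\sqrt k)$ times the sum of $F^{-3}$ over the block. By Lemma \ref{lem:mass}(2), the sum of $F(j)^{-4}$ over all blocks is at most $C\tau/\eta$.

Choose $H$ so that $Ce^{-H}/\eta\le\beta/2$. Then $M_j<z_j$ for all blocks with probability at least $1-\beta/2$. For $i$ in the block that starts at $j$, and for $A$ large, \eqref{eq:design} gives
\[
\sqrt{t_i}\ge(1-\eta)\sqrt T+\eta\sqrt{cAF(j)}\ge z_j+C_\alpha .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $\varphi$ be a level-$\alpha$ certificate with $\E_p\varphi\ge1-\beta$. Put $\gamma=1-\alpha-\beta$ and $G_0=(\gamma/4)^2$, and apply Lemma \ref{lem:two} with $\delta=G_0/n$. We get
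\begin{equation}\label{eq:pow}
\E_{p'}\varphi\ge\alpha+\gamma/2,
\end{equation}
so $\lambda=np'(N-\cdot)$ is admissible with all $t_i>G_0$. Hence $\lambda\ge G_0\lambda^*\ge G_0\lambda^\circ$ and $n\ge G_0\Lambda$. This proves the lower bound in point 1 for bounded $\tau$. It remains to prove the lower bound in point 2, which also gives point 1 for large $\tau$.

Fix $0<\epsilon<1/10$ and put $T=2(1-5\epsilon)\log\tau$, $g=\lambda/\lambda^\circ$ and $y=x/x^\circ$. All limits below are as $\tau\to\infty$, at rates that depend only on $\alpha$, $\beta$ and $\epsilon$. We prove the following for a constant $A=A_\epsilon\ge2$ and all large $\tau$.

\medskip\noindent\emph{Claim. Let $N\tau^{-\epsilon}\le L\le N/A$ and $G>0$. If $g\ge G$ on $[L,N]$, then $g\ge(1-\epsilon)\sqrt{TG}$ on $[AL,N]$.}

\medskip
Note that $L\ge k\tau^{1-\epsilon}$. Call $i\in[2L,N]$ \emph{weak} if $y_i^2<TG$. We first show that there are at most $\sqrt k\,\tau^{1-2\epsilon}$ weak indices. If not, there is a set $J$ of at least $\tau^{1-3\epsilon}$ weak indices of the same parity, at mutual distances at least $\sqrt k\log\tau$.

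\medskip\noindent\emph{Step 1: nearly orthogonal perturbations.}
For $i\in J$ put $h_i=-y_ia_i\lambda^\circ/x_i^\circ$, which is supported in $[L,N]$. Since $v_i^\circ=(x_i^\circ)^2$,
\[
\sum_la_ih_i=-x_i,\qquad\sum_lh_i=-y_i<0,\qquad\sum_l\frac{h_i^2}\lambda\le\frac{y_i^2}G\le T .
\]
On $[L,N]$ we have $\lambda\ge G_0L^2/2$ by Lemma \ref{lem:sand}. So $\max_l|h_i/\lambda|^2\le2T/(G_0L^2)=o(1)$.

Write two distinct elements of $J$ as $i=j-d$ and $i'=j+d$. By \eqref{eq:binom}, $|a_ia_{i'}|\le e^{-d^2/k}a_j^2$. With Lemma \ref{lem:reg}(3), this gives
\[
\sum_l\frac{|h_ih_{i'}|}\lambda\le Te^{-d^2/k}\frac{(x_j^\circ)^2}{x_i^\circ x_{i'}^\circ}\le T\exp\Big(-\frac{d^2}k+\frac{Ckd^2}{L^2}\Big)\le Te^{-(\log\tau)^2/8}=o(1).
\]

\medskip\noindent\emph{Step 2: their mixture cannot be detected.}
We use a truncated second moment, as in sparse signal detection \citep{ingster}. The p.m.f.\ $q_i(N-\cdot)\propto\lambda+h_i$ is a boundary p.m.f. Its density with respect to $p'$ is $1+u_i$, where
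\[
u_i=\frac{h_i/\lambda-\bar h_i}{1+\bar h_i},\qquad\bar h_i=\frac1n\sum_lh_i(l)<0 .
\]
Take expectations under $p'$. Since $\bar h_i$ is the mean of $h_i/\lambda$, Step 1 gives
\[
\max|u_i|=o(1),\qquad n\E u_i^2\le(1+o(1))T,\qquad n\E u_iu_{i'}\le o(1)\quad(i\ne i').
\]
Let $\mathcal L_i$ be the likelihood ratio of the whole sample. Then $\E\mathcal L_i\mathcal L_{i'}=(1+\E u_iu_{i'})^n\le1+o(1)$. A Taylor expansion of $(1+u_i)^{1+\epsilon}$ gives
\[
\E\mathcal L_i^{1+\epsilon}\le\exp\{(1+o(1))\,\epsilon(1+\epsilon)T/2\}.
\]
Put $W=\tau^{1-4\epsilon}$. Since $(1+\epsilon)(1-5\epsilon)<1-4\epsilon$, we have $\E\mathcal L_i\mathbf 1_{\{\mathcal L_i>W\}}\le W^{-\epsilon}\E\mathcal L_i^{1+\epsilon}=o(1)$. The average over $J$ of $\mathcal L_i\mathbf 1_{\{\mathcal L_i\le W\}}$ thus has mean $1-o(1)$. Its second moment is at most $W/|J|+1+o(1)=1+o(1)$. So the average of the $\mathcal L_i$ tends to $1$ in $L^1$, and
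\[
\E_{p'}\varphi\le\frac1{|J|}\sum_{i\in J}\E_{q_i}\varphi+o(1)\le\alpha+o(1).
\]
This contradicts \eqref{eq:pow}, and proves the bound on the number of weak indices.

\medskip\noindent\emph{Step 3: proof of the claim.}
Let $l\in[AL,N]$. By Lemma \ref{lem:kernel}(2), $R(l,\cdot)$ gives $[0,2L)$ a probability of at most $(2L+1)/(m_l+1)\le C/A$. This is at most $\epsilon/2$ for large $A$. By Lemma \ref{lem:kernel}(3), it gives the weak indices a probability of at most $Ck\tau^{1-2\epsilon}/l\le C\tau^{-\epsilon}\le\epsilon/2$. At all other indices $y\ge\sqrt{TG}$. The claim follows from $g=Ry$ in \eqref{eq:fixed}.

\medskip\noindent\emph{Step 4: iteration.}
Apply the claim $m=\lfloor\sqrt{\log\tau}\rfloor$ times, starting from $L=N\tau^{-\epsilon}$ and $G=G_0$. This is allowed because $A^m\tau^{-\epsilon}=o(1)$. With $T'=(1-\epsilon)^2T$, we obtain
\[
g\ge T'(G_0/T')^{2^{-m}}=(1-o(1))T'\qquad\text{on }[A^m\tau^{-\epsilon}N,\,N].
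\]
Since $\nu$ is non-decreasing, this interval has $\nu$-probability $1-o(1)$. By \eqref{eq:fixed} and Lemma \ref{lem:mass}(3),
\[
n=\Lambda^\circ\,\nu g\ge(2-o(1))(1-\epsilon)^2(1-5\epsilon)\,\Lambda\log\tau .
\]
As $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\subsection*{Proofs of Corollaries \ref{cor:degree} and \ref{cor:low}}
\begin{proof}[Proof of Corollary \ref{cor:degree}]
The quantity $\Lambda_{N,k}\log(eN/k)$ increases with $N$. The first claim thus follows from Theorems \ref{thm:index}(2) and \ref{thm:main}(1). The second follows from $\binom{2k}k\asymp4^k/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:low}]
If $k^2/N\to0$, both bounds in Theorem \ref{thm:index}(1) are equivalent to $N^{2k+1}/(2k+1)!$, and Theorem \ref{thm:main}(2) applies.

For the last claim, $\lambda(l)=T\binom{l+2k}{2k}$ with $T\ge(2+\epsilon)\log N$ for large $N$. Since $\sum_l1/\lambda(l)\to0$, it suffices as before to show that \eqref{eq:goal} holds with probability tending to $1$. By \eqref{eq:li}, $t_i=T$ for $i\ge k$. For each fixed $i$ we have $t_i\to\infty$, so Chebyshev's inequality handles the indices up to any fixed $i_0\ge k$. For $i>i_0$ we have $\sqrt T|f_i|\le\binom{i+k}{2k}^{-1/2}$. Hence \eqref{eq:mgf} holds for $f_i$ with any given $\eta$, once $i_0$ is large. The union bound over $i>i_0$ is then $2N\exp\{-(1-\eta)T/2+C_\alpha\sqrt T\}$, which tends to $0$ for small $\eta$.
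\end{proof}

\section{Conclusions}
We determined how many observations are needed to establish that a finitely supported p.m.f.\ has degree at least $k$, under the most favourable distribution. For a fixed order the answer is asymptotically $2N^{2k+1}\log N/(2k+1)!$. For no support is it of smaller order than $\binom{2k}k$, so an estimated degree far above $\log_4n$ can only be read as a failure to reject. Two questions remain open. One is the sharp constant when $N/k$ stays bounded. The other is the cost of certifying the inequalities of order $k$ alone, without those of lower order, where the comparison principle of Lemma \ref{lem:coord} is not available.

\end{document}
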